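\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[sort]{natbib}
\allowdisplaybreaks

\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\tv}[1]{\left\| #1 \right\|_{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Sampling in Polynomial Time for\\ Bayesian Penalized Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the posterior distributions of the Bayesian fused lasso, group lasso and sparse group lasso can be sampled exactly in expected polynomial time. With $n$ observations and $p$ covariates, one draw costs as much on average as $O((n+p)^2\log(n+p))$ Gibbs iterations, for every model matrix, response and choice of tuning parameters. The result comes from a construction for reversible, geometrically ergodic chains on general state spaces. It combines the chain with a rejection sampler whose acceptance probability may be exponentially small, and its cost involves only the logarithm of that probability. For fused lasso priors on arbitrary graphs, we give a second exact sampler that needs only logarithmically many sweeps through the latent scales.
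\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose a response $y\in\real^n$ is regressed on the columns of an $n\times p$ matrix $X$ using the model
\begin{align}
Y\mid\beta,\sigma^2 &\;\sim\; N_n(X\beta,\sigma^2I_n)\notag\\
p(\beta\mid\sigma^2) &\;\propto\; \sigma^{-p}\exp\Big\{-\frac1\sigma\sum_{k=1}^m\|D_k\beta\|\Big\}\label{eq:model}\\
\sigma^2 &\;\sim\; \text{Inverse-Gamma}(\alpha,\xi)\,.\notag
\end{align}
Here $\|\cdot\|$ is the Euclidean norm, $\alpha,\xi\ge0$, and the known matrices $D_1,\dots,D_m$ have no common nonzero null vector. We assume that $y\ne0$ or $\xi>0$. Special cases are the Bayesian lasso of \citet{park2008}, the Bayesian fused and group lassos of \citet{kyung2010}, and the Bayesian sparse group lasso of \citet{xu2015}.

These models are fitted by Gibbs sampling, so the draws are dependent and none of them has the posterior distribution. Extending work of \citet{khare2013}, \citet{vats2017} established drift and minorization conditions for the fused, group and sparse group samplers. The purpose was to make their output trustworthy: geometric ergodicity justifies asymptotic standard errors, and the drift function suggests where to start. We ask whether the underlying difficulty can be removed. Can one produce independent draws with \emph{exactly} the posterior distribution, at a cost polynomial in $n$ and $p$?

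Exact, or perfect, sampling with Markov chains goes back to \citet{asmussen1992} and \citet{propp1996}. Its relation to drift and minorization was developed by \citet{murdoch1998}, \citet{hobert2004}, \citet{kendall2004}, \citet{flegal2012} and \citet{lee2014}. The cost of these constructions is governed by the time between regenerations, which is at least of order $1/\epsilon$ for a minorization constant $\epsilon$. \citet{lee2014} use particle methods to make $\epsilon$ large in certain sequential models. In penalized regression, however, the available constants are exponentially small in $n+p$ \citep{raj2015,vats2017}.

For the Bayesian lasso, \citet{botev2018} give a rejection sampler, for which we know of no polynomial bound. The known polynomial bounds concern approximate sampling. \citet{leezhang2024} obtain $p^2(n+p)^3$ iterations from a feasible start, up to logarithms and for polynomially bounded data, and \citet{cui2025} treat other likelihoods. Coupled chains give unbiased estimators \citep{jacob2020}, but they do not give posterior draws.

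We answer the question affirmatively for every model of the form \eqref{eq:model}. Our results are as follows.
\begin{enumerate}
\item Suppose a reversible chain has spectral gap $\gamma$, and its target and transition density obey crude bounds with a constant $K$. Then the target can be sampled exactly at expected cost $O(\gamma^{-1}\log K)$ (Theorem~\ref{thm:general}). This is the order of the usual burn-in bound under the same assumptions.
\item For the three models of \citet{vats2017} and fixed $\alpha$, an exact posterior draw costs $O((n+p)^2\log(n+p))$ Gibbs iterations on average (Theorem~\ref{thm:posterior}). The bound does not involve $X$, $y$, $\xi$ or the tuning parameters.
\item For every matrix $D$ with $m$ rows and full column rank, the prior proportional to $e^{-\|D\theta\|_1}$ can be sampled exactly in $O(\log 2m)$ sweeps through its latent scales (Theorem~\ref{thm:prior}). This sampler is built on the determinant that \citet{vats2017} introduced to correct the fused lasso hierarchy.
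\end{enumerate}
To our knowledge, Theorem~\ref{thm:posterior} gives the first exact sampler with polynomial expected cost for any of these posteriors under a general design, including the ordinary Bayesian lasso.

The closest precedent for Theorem~\ref{thm:general} is due to \citet{gobel2024}, who work on finite state spaces. They usually return the output of a rapidly mixing chain. With a tiny probability $\delta$, they instead compute the law of that output by brute force and sample a correction. We borrow this division into two branches. On a continuous space, however, the law of the output is an integral that cannot be evaluated exactly. Estimating it to accuracy $\delta$ by Monte Carlo costs $\delta^{-2}$, which is too much for an event of probability $\delta$. Our main step is an exact simulation of the correction whose cost grows only like $\log(1/\delta)$.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:general} gives the general construction. Sections~\ref{sec:posterior} and~\ref{sec:prior} treat the posteriors and the fused lasso prior, and Section~\ref{sec:discussion} discusses limitations. The proofs are in the appendices.

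\section{Markov Chain Background}
\label{sec:background}

Let $P$ be a Markov kernel on a standard Borel space $\X$, reversible with respect to a probability measure $\pi$. Write $\pi(g)=\int g\,d\pi$ and $Pg(x)=\int g(x')P(x,dx')$. We say that $P$ has \emph{spectral gap} at least $\gamma\in(0,1]$ if
\begin{equation}
\label{eq:gap}
\|Pg\|_{L^2(\pi)}\le(1-\gamma)\|g\|_{L^2(\pi)}\qquad\text{whenever }\pi(g)=0\,.
\end{equation}
For reversible chains, a positive gap is the $L^2$ form of geometric ergodicity \citep{roberts1997}. If $\nu$ has density $h$ with respect to $\pi$, then \eqref{eq:gap} gives
\begin{equation}
\label{eq:l2}
\tv{\nu P^t-\pi}\le(1-\gamma)^t\|h\|_{L^2(\pi)}\,,
\end{equation}
where $\tv{\nu-\pi}=\sup_A|\nu(A)-\pi(A)|$.

An \emph{exact sampler} for $\pi$ is an algorithm that stops almost surely and whose output has law $\pi$. Separate runs give independent draws. As is customary on continuous spaces, we assume exact real arithmetic. We also assume that standard univariate distributions can be sampled, and that elementary functions, the gamma function and the normal distribution and quantile functions can be evaluated. All constants hidden by $O(\cdot)$ are absolute unless stated otherwise.

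\section{Exact Sampling from a Geometrically Ergodic Chain}
\label{sec:general}

We require three conditions, in which $\gamma\in(0,1]$, $K\ge16$ and the integer $a\ge1$ are known.
\begin{enumerate}
\item[(A1)] $P$ is reversible with respect to $\pi$ and has spectral gap at least $\gamma$.
\item[(A2)] We have $\pi(dx)\propto W(x)\mu(dx)$, where the probability measure $\mu$ can be sampled, $W:\X\to(0,1]$ can be evaluated, and $\mu(W\ge1/K)\ge1/2$.
\item[(A3)] A step of $P$ from $x$ is simulated by drawing $z$ from a density $s(x,\cdot)$ that can be evaluated, and then drawing the new state from a kernel $S(z,\cdot)$. With $\bar s(z)=\int s(x,z)\pi(dx)$,
\[
\chi(x):=\int\frac{s(x,z)^2}{\bar s(z)}\,dz\le W(x)^{-a}\qquad\text{for all }x\in\X\,.
\]
\end{enumerate}
Under (A2), rejection sampling from $\mu$ yields a draw from $\pi$ after at most $2K$ proposals on average. In our application $K$ is exponentially large. In (A3), $s$ and $S$ may be the two conditionals of a two-block Gibbs sampler. Alternatively, $s$ may be the transition density and $S$ the identity. We measure cost by the number of draws from $\mu$, $s$ and $S$ and of evaluations of $W$ and $s$.

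Let $I$ be the independence Metropolis kernel that proposes $x'\sim\mu$ and accepts with probability $\min\{1,W(x')/W(x)\}$. We run the hybrid kernel $\Pt=IPI$; inserting such steps to obtain uniform ergodicity is a device of \citet{tierney1994}. Define
\begin{gather*}
b=2\big\lceil(2a+4)\gamma^{-1}\log K\big\rceil+1,\qquad \ell=3a+8,\qquad T=\ell b,\\
\delta=\frac1{1+K^{\ell-1}},\qquad u(x)=\min\Big\{1,\frac1{KW(x)}\Big\}\in[1/K,1]\,.
\end{gather*}
In Appendix~\ref{app:general} we construct a Markov kernel $G$ on $\X\times\X$ that can be simulated and satisfies, for every bounded measurable $g$,
\begin{equation}
\label{eq:magnify}
\Pt^bg(x)-\Pt^bg(x')=\frac1K\,\E\big[g(U)-g(U')\big],\qquad (U,U')\sim G((x,x'),\cdot)\,.
\end{equation}
Thus $G$ magnifies by exactly $K$ the dependence on the starting value that survives $b$ steps. When $G$ is iterated, the magnifications multiply while the costs only add. The sampler is as follows.

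\noindent\rule{\linewidth}{0.5pt}
With probability $1-\delta$ carry out step 1, and otherwise carry out step 2.
\begin{enumerate}
\item Draw $x\sim\mu$ until a draw is accepted, accepting with probability $\min\{1,KW(x)\}$. Run $T$ steps of $\Pt$ from that point and return the final state.
\item Repeat the following until a value is returned.
\begin{enumerate}
\item Draw independent $V,V'\sim\pi$ by rejection sampling from $\mu$.
\item Run $\ell$ steps of $G$ from $(V,V')$ to obtain $(U,U')$.
\item Return $V'$ with probability $\frac12\big[u(V)+K^{-1}\{u(U)-u(U')\}\big]$.
\end{enumerate}
\end{enumerate}
\noindent\rule{\linewidth}{0.5pt}

\begin{theorem}
\label{thm:general}
Under (A1)--(A3), this algorithm is an exact sampler for $\pi$. Its expected cost is $O(T)=O(a^2\gamma^{-1}\log K)$, of which step 2 contributes $O(T/K)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

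\begin{remark}
The kernel $I$ satisfies a minorization condition with $\epsilon=1/(2K)$. Theorem~\ref{thm:general} replaces the cost $1/\epsilon$ of waiting for a regeneration by $\gamma^{-1}\log(1/\epsilon)$. It needs no monotonicity, no efficient coupling and no normalizing constant for $\pi$.
\end{remark}

\begin{remark}
From a point with $W(x)\ge1/K$, the bound \eqref{eq:l2} and (A3) prescribe a burn-in of order $a\gamma^{-1}\log K$ to reach a total variation error of $1/4$. For fixed $a$, reducing that error to zero changes the expected cost by a constant factor.
\end{remark}

\section{Bayesian Fused, Group and Sparse Group Lasso}
\label{sec:posterior}

The fused lasso is \eqref{eq:model} with the $m=2p-1$ rows $\lambda_1e_j^T$ and $\lambda_2(e_{j+1}-e_j)^T$, where $e_j$ is the $j$th coordinate vector. For the group lasso, $D_k$ is $\lambda$ times the projection onto the $k$th group. The sparse group lasso has one such matrix for each group and one for each coordinate. In all three cases $m\le2p$.

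\subsection{Gibbs Sampler}

Put $N=n+2\alpha$ and $d=N+p$. Following \citet{park2008}, change variables to $z=(z_0,\theta)=(1/\sigma,\beta/\sigma)$. Let $r_k(z)=\|D_k\theta\|$ and $J(z)=\sum_kr_k(z)$. The posterior density of $z$ is log-concave:
\begin{equation}
\label{eq:post}
f(z)\propto z_0^{N-1}\exp\Big\{-\tfrac12\|z_0y-X\theta\|^2-\xi z_0^2-J(z)\Big\},\qquad z_0>0\,.
\end{equation}
If $t$ is standard half-normal and $r\ge0$, then
\begin{equation}
\label{eq:mixture}
\E\exp\{-r^2/(2t^2)\}=e^{-r}\,.
\end{equation}
Let $\varphi$ be the joint density of $m$ independent standard half-normal variables. By \eqref{eq:mixture}, $f(z)$ is a marginal of
\[
f(z,\tau)\propto\varphi(\tau)\,z_0^{N-1}e^{-H_\tau(z)/2},\qquad
H_\tau(z)=\|z_0y-X\theta\|^2+2\xi z_0^2+\sum_{k=1}^m\frac{r_k(z)^2}{\tau_k^2}\,.
\]
The $\tau_k^2$ are the usual latent variances multiplied by the squared tuning parameters. Our assumptions make the quadratic form $H_\tau$ positive definite. Define
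\[
A_\tau=X^TX+\sum_k\tau_k^{-2}D_k^TD_k,\qquad R_\tau=2\xi+y^Ty-y^TXA_\tau^{-1}X^Ty\,.
\]
The full conditionals are
\begin{align}
f(\tau\mid z)&=\varphi(\tau)\exp\Big\{J(z)-\sum_k\frac{r_k(z)^2}{2\tau_k^2}\Big\},\label{eq:cond}\\
f(z\mid\tau)&=\frac{z_0^{N-1}e^{-H_\tau(z)/2}}{Z(\tau)},\qquad
Z(\tau)=\frac{2^{N/2-1}\Gamma(N/2)(2\pi)^{p/2}}{\det(A_\tau)^{1/2}R_\tau^{N/2}}\,.\notag
\end{align}
Given $z$, the $1/\tau_k^2$ are independent Inverse-Gaussian$(1/r_k(z),1)$ variables, with $\tau_k$ half-normal if $r_k(z)=0$. Given $\tau$, we have $R_\tau z_0^2\sim\chi^2_N$ and $\theta\mid z_0\sim N_p(z_0A_\tau^{-1}X^Ty,A_\tau^{-1})$. Alternating these draws is the two-block Gibbs sampler of \citet{raj2019} and \citet{jin2021}.

\subsection{Exact Sampler}

We apply Theorem~\ref{thm:general} to the $\tau$-chain of this sampler, so that $s(\tau,z)=f(z\mid\tau)$. Let $\mu$ be the law of the absolute values of $m$ independent $N(0,3)$ variables. Write $\mathbf 1=(1,\dots,1)$ and take $a=1$ and
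\begin{equation}
\label{eq:choices}
W(\tau)=\frac{e^{-\|\tau\|^2/3}\,Z(\tau)}{2m\,(2d)^{d/2}\,Z(\mathbf 1)},\qquad
K=e^{4m}(2m)^{d+1}(2d)^{d/2},\qquad \gamma=\frac{10^{-7}}{d}\,.
\end{equation}
Once $\tau$ is returned, draw $z$ from $f(z\mid\tau)$ and set $\sigma=1/z_0$ and $\beta=\theta/z_0$. Each unit of cost requires at most one Cholesky factorization of $A_\tau$, as does a Gibbs iteration.

\begin{theorem}
\label{thm:posterior}
For every model of the form \eqref{eq:model}, this algorithm is an exact sampler for the posterior of $(\beta,\tau,\sigma^2)$. With $d=n+p+2\alpha$, its expected cost is
\[
O\big(dm+d^2\log(dm)\big)\,.
\]
In particular, the expected cost is $O(d^2\log d)$ for the Bayesian lasso, fused lasso, group lasso and sparse group lasso.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:posterior}.
\end{proof}

\begin{remark}
The bound depends only on $n$, $p$, $m$ and $\alpha$. It allows $p>n$, duplicated covariates, overlapping groups of any size, arbitrarily strong signals and arbitrarily large or small tuning parameters.
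\end{remark}

\begin{remark}
Averages of independent exact draws are unbiased, and their error can be assessed by the methods used for any random sample. A single exact draw also settles the choice of starting value considered by \citet{vats2017}, since any of the Gibbs samplers started there is stationary.
\end{remark}

\section{Bayesian Fused Lasso Prior}
\label{sec:prior}

Exact draws from the prior are useful in their own right. The normalizing constant of a fused lasso prior on a general graph is an intractable function of the tuning parameters. The exchange algorithm of \citet{murray2006} avoids this constant, but it needs an exact prior draw at every iteration. Direct samplers are available when the penalty terms are linearly independent, for example for pure differences on a tree \citep{kuric2025}. We allow arbitrary linear dependence.

Let $D$ have nonzero rows $D_1,\dots,D_m$, and let $Q$ be positive semidefinite with $Q+D^TD$ positive definite. Consider the density
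\begin{equation}
\label{eq:prior}
p(\theta)\propto\exp\big\{-\tfrac12\theta^TQ\theta-\|D\theta\|_1\big\}\,.
\end{equation}
The prior of $\beta/\sigma$ is the case $Q=0$. By \eqref{eq:mixture}, this is the mixture of $N_p(0,B_\tau^{-1})$ over
\begin{equation}
\label{eq:mixing}
q(\tau)\propto\varphi(\tau)\det(B_\tau)^{-1/2},\qquad B_\tau=Q+\sum_k\tau_k^{-2}D_k^TD_k\,.
\end{equation}
For the fused lasso, the determinant in \eqref{eq:mixing} is the one introduced by \citet{vats2017}. It suffices to sample $q$.

\subsection{Gibbs Sampler for the Scales}

Let $B_{-k}=B_\tau-\tau_k^{-2}D_k^TD_k$ and $v_k=(D_kB_{-k}^{-1}D_k^T)^{1/2}$. By the matrix determinant lemma, the conditional density of $\tau_k$ given the other scales is $q_{v_k}$, where
\begin{equation}
\label{eq:site}
q_v(t)\propto t\,(t^2+v^2)^{-1/2}e^{-t^2/2},\qquad t>0\,.
\end{equation}
Under $q_v$, the variable $(t^2+v^2)^{1/2}$ is a standard normal truncated to $(v,\infty)$. Hence, with $\bar\Phi$ the normal survival function and $U$ uniform on $(0,1)$, the update is $\tau_k\leftarrow\psi(v_k,U)$, where
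\[
\psi(v,U)=\Big[\big\{\bar\Phi^{-1}\big(U\bar\Phi(v)\big)\big\}^2-v^2\Big]^{1/2}.
\]
Whether $B_{-k}$ is singular does not depend on $\tau$. If it is, the conditional density is $te^{-t^2/2}$, and we set $v_k=\infty$ and $\psi(\infty,U)=(-2\log U)^{1/2}$. A \emph{sweep} updates $\tau_1,\dots,\tau_m$ in turn. Its transition density $\kappa(\tau,\cdot)$ is a product of the densities \eqref{eq:site} and can be evaluated.

\subsection{Exact Sampler}

Let $j=1+\lceil\log_2(20m^2)\rceil$. A \emph{block} acts on an input $\tau$ as follows.

\noindent\rule{\linewidth}{0.5pt}
\begin{enumerate}
\item Run $j$ sweeps from $\tau$ and from $\mathbf 1$ with the same uniform variables, obtaining $\tau^*$ and $\tau^\circ$. Let $E_1$ be the event that all uniforms of the first sweep lie in $[1/(8m),1-1/(8m)]$. Let $E_2$ be an independent event of probability $3/4$.
\item If $E_1$ fails, output a draw from $\kappa(\tau^*,\cdot)$.
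\item If $E_1$ and $E_2$ occur, output a draw from $\kappa(\tau^\circ,\cdot)$.
\item If $E_1$ occurs and $E_2$ fails, output a draw from $4\kappa(\tau^*,\cdot)-3\kappa(\tau^\circ,\cdot)$, using rejection sampling from $\kappa(\tau^*,\cdot)$.
\end{enumerate}
\noindent\rule{\linewidth}{0.5pt}

Put $E=E_1\cap E_2$ and $c=\Pr(E)=\frac34\{1-1/(4m)\}^m$. The sampler draws $M$ with $\Pr(M=i)=c(1-c)^i$ for $i\ge0$. Starting from $\mathbf 1$, it applies one block conditioned on $E$, followed by $M$ independent blocks conditioned on $E^c$. It then draws $\theta\sim N_p(0,B_\tau^{-1})$.

\begin{theorem}
\label{thm:prior}
For every $D$ and $Q$ as above, this algorithm is an exact sampler for \eqref{eq:prior}. The number of sweeps, divided by $\log 2m$, has an exponential tail with absolute constants. The expected number of arithmetic operations is $O(mp^2\log 2m+p^3)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:prior}.
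\end{proof}

\begin{remark}
The proof shows that every sweep halves $\max_k|\log(\tau_k/\tau_k')|$, whatever the values of the uniforms. This is a random analogue of the contraction used by \citet{cohen2015} to compute Lewis weights. Contracting first and coalescing in one final step is the strategy of \citet{beskos2005}, and the use of $M$ is the multigamma coupler of \citet{murdoch1998}.
\end{remark}

\section{Discussion}
\label{sec:discussion}

The posteriors of the Bayesian fused, group and sparse group lasso can be sampled without approximation in expected polynomial time, uniformly over the data. Bounds with exponentially poor constants are enough for this purpose when they are paired with a good spectral gap. We do not claim that the gap in \eqref{eq:choices} has the best order, and any better bound improves Theorem~\ref{thm:posterior} by the same factor.

Theorems~\ref{thm:general} and~\ref{thm:posterior} are statements about expected cost. Their constants are large, and the correction step takes exponentially long on the exponentially rare occasions when it is used. The prior sampler of Theorem~\ref{thm:prior} has small constants and no such step. We leave open whether the posterior has an exact sampler with polynomial cost and similarly light tails for all data.

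\appendix

\section{Preliminaries}
\label{app:prelim}

We use four known results.

\begin{lemma}[\citealp{huber2016}]
\label{lem:factory}
Let $K>1$ be known, and suppose we can flip a coin with unknown success probability $\omega\le1/(2K)$. There is an algorithm that produces a success with probability exactly $K\omega$ and uses at most $19K$ flips on average.
\end{lemma}

\begin{lemma}[Maximal coupling; see \citealp{jacob2020}]
\label{lem:maximal}
Let $h$ and $h'$ be densities. Draw $z\sim h$ and set $z'=z$ with probability $\min\{1,h'(z)/h(z)\}$. Otherwise draw $z'\sim h'$ until a draw is accepted, accepting with probability $\{1-h(z')/h'(z')\}_+$. Then $z'\sim h'$, $\Pr(z\ne z')=\tv{h-h'}$, and the expected number of draws is at most two.
\end{lemma}

\begin{lemma}[Localization; \citealp{kls1995}, Section 2]
\label{lem:kls}
Let $g_1,\dots,g_4$ be bounded nonnegative functions on a convex body in $\real^{p+1}$, with $g_1,g_2$ upper semicontinuous and $g_3,g_4$ lower semicontinuous. Suppose that $\int g_1\int g_2\le\int g_3\int g_4$ whenever the integrals are taken along a segment in the body, against the $p$th power of a nonnegative affine function. Then the same inequality holds for Lebesgue measure on the body.
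\end{lemma}

\begin{lemma}[\citealp{lawler1988}]
\label{lem:cheeger}
Let $P$ be reversible with respect to $\pi$ and positive semidefinite on $L^2(\pi)$. If $\int_AP(x,A^c)\pi(dx)\ge k\,\pi(A)\pi(A^c)$ for all measurable $A$, then $P$ has spectral gap at least $k^2/8$.
\end{lemma}

When independent repetitions of a procedure are run up to a stopping time, we compute the expected total cost by Wald's identity. This allows the cost of a repetition to depend on its outcome.

\section{Proof of Exact Sampling from a Geometrically Ergodic Chain}
\label{app:general}

Since $I$ is reversible with respect to $\pi$, the kernel $\Pt=IPI$ is reversible and has spectral gap at least $\gamma$. Let $C=\{W\ge K^{-3}\}$, and let $\pi_C$ be $\pi$ conditioned on $C$. By (A2), $\mu(W)\ge1/(2K)$. Together with (A3), this gives
\begin{equation}
\label{eq:C}
\mu(C)\ge\frac12,\qquad \pi(C^c)\le\frac{K^{-3}}{\mu(W)}\le\frac2{K^2},\qquad \chi\le K^{3a}\ \text{ on }C\,.
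\end{equation}

\subsection{Uniform Convergence}

\begin{lemma}
\label{lem:uniform}
For every $x\in\X$, $\tv{\Pt^{\,b-1}(x,\cdot)-\pi}\le K^{-2}$.
\end{lemma}
\begin{proof}
If the proposal of an $I$-step lies in $C$, then that step ends in $C$. Indeed, either the current state already lies in $C$, or it has a smaller value of $W$ and the proposal is accepted. So in each step of $\Pt$, conditionally on the past, the kernel $P$ is applied at a point of $C$ with probability at least $1/2$.

For $x'\in C$, Jensen's inequality shows that the density of $PI(x',\cdot)$ with respect to $\pi$ has squared $L^2(\pi)$ norm at most $\chi(x')\le K^{3a}$. Write $b-1=2i$. Except with probability $2^{-i}$, $P$ is applied at a point of $C$ during the first $i$ steps. Condition on the first such time and point, and apply \eqref{eq:l2} to the remaining steps, of which there are at least $i$. Since $i\ge(2a+4)\gamma^{-1}\log K$,
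\[
\tv{\Pt^{2i}(x,\cdot)-\pi}\le2^{-i}+K^{3a/2}e^{-\gamma i}\le2K^{-4}\le K^{-2}.\qedhere
\]
\end{proof}

\subsection{Coupling}

The next lemma turns this bound into a coupling that can be simulated, although slowly. Maximal couplings of particle mixtures also appear in particle filtering \citep{jasra2020}.

\begin{lemma}
\label{lem:coupling}
For all $x,x'\in\X$, we can simulate a coupling $(Y,Y')$ of $\Pt^b(x,\cdot)$ and $\Pt^b(x',\cdot)$ with $\Pr(Y\ne Y')\le1/(2K)$, at expected cost $O(bK^{3a+4})$.
\end{lemma}
\begin{proof}
Let $L=\lceil K^{3a+4}\rceil$. Draw $x_1,\dots,x_L$ independently from $\Pt^{\,b-1}I(x,\cdot)$, and draw $x_1',\dots,x_L'$ in the same way from $x'$. Form the densities
\[
h=\frac1L\sum_{i=1}^Ls(x_i,\cdot),\qquad h'=\frac1L\sum_{i=1}^Ls(x_i',\cdot)\,,
\]
and draw $(z,z')$ by Lemma~\ref{lem:maximal}. Apply the kernel $SI$ to $z$ and $z'$ to obtain $Y$ and $Y'$, using a common draw if $z=z'$. Averaging over the particles shows that $Y$ has law $\Pt^{\,b-1}IPI(x,\cdot)=\Pt^b(x,\cdot)$, and likewise for $Y'$. The expected cost is $O(bL)$.

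It remains to bound $\E\tv{h-h'}$. By Lemma~\ref{lem:uniform} and \eqref{eq:C}, the law of $x_i$ is within $3K^{-2}$ of $\pi_C$ in total variation. For the analysis only, couple the $x_i$ to independent $\hat x_i\sim\pi_C$ with $\Pr(x_i\ne\hat x_i)\le3K^{-2}$. The mixture $\hat h=L^{-1}\sum_is(\hat x_i,\cdot)$ then satisfies $\E\|h-\hat h\|_{TV}\le3K^{-2}$. Its mean is $s_C=\int s(x,\cdot)\pi_C(dx)$, and the Cauchy--Schwarz inequality gives
\[
\E\|\hat h-s_C\|_{TV}\le\frac12\bigg(\int\frac{\operatorname{Var}\hat h(z)}{\bar s(z)}\,dz\bigg)^{1/2}
\le\frac12\bigg(\frac{\pi_C(\chi)}{L}\bigg)^{1/2}\le\frac1{2K^2}\,.
\]
The same bounds hold for $h'$. Therefore $\Pr(Y\ne Y')\le7K^{-2}\le1/(2K)$.
\end{proof}

We now define $G$. Given $(x,x')$, let $\omega=\Pr(Y\ne Y')$ in Lemma~\ref{lem:coupling}. Independent runs of the coupling are flips of an $\omega$-coin, so Lemma~\ref{lem:factory} produces a success with probability $K\omega$.
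\begin{itemize}
\item On a success, run fresh couplings until $Y\ne Y'$, and set $(U,U')=(Y,Y')$.
\item Otherwise set $(U,U')=(x,x)$.
\end{itemize}
Then
\[
\E[g(U)-g(U')]=K\,\E\big[\{g(Y)-g(Y')\}1_{\{Y\ne Y'\}}\big]=K\big\{\Pt^bg(x)-\Pt^bg(x')\big\},
\]
which is \eqref{eq:magnify}. The search for an unequal pair is made with probability $K\omega$ and then takes $1/\omega$ runs on average. So one step of $G$ uses at most $20K$ couplings on average, and its expected cost is $O(bK^{3a+5})$ from any pair.

Apply \eqref{eq:magnify} successively to $\Pt^{(\ell-1)b}u,\dots,\Pt^bu,u$. If $(U,U')$ results from $\ell$ steps of $G$ started at $(x,x')$, we obtain
\begin{equation}
\label{eq:iterate}
\E[u(U)-u(U')]=K^\ell\big\{\Pt^Tu(x)-\Pt^Tu(x')\big\}\,.
\end{equation}

\subsection{Correctness and Cost}

The starting value in step 1 has law proportional to $\min\{1,KW\}\mu=KuW\mu$, so its density with respect to $\pi$ is $u/\pi(u)$. By reversibility, the output of step 1 has density
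\[
h_1=\Pt^Tu/\pi(u)\,.
\]
Since $1/K\le u\le1$, the number in step 2(c) lies in $[0,1]$. Now use \eqref{eq:iterate} and $V\sim\pi$. The probability that a round of step 2 returns a value, given $V'=x$, is
\[
\frac12\Big[\pi(u)+K^{\ell-1}\big\{\pi(u)-\Pt^Tu(x)\big\}\Big]=\frac{\pi(u)}2\,h_2(x),
\qquad h_2=1+K^{\ell-1}(1-h_1)\,.
\]
In particular $h_2\ge0$, and clearly $\pi(h_2)=1$. So each round succeeds with probability $\pi(u)/2\ge1/(2K)$, and the output of step 2 has density $h_2$. Because $\delta K^{\ell-1}=1-\delta$,
\[
(1-\delta)h_1+\delta h_2=(1-\delta)h_1+\delta+(1-\delta)(1-h_1)=1\,.
\]
The output therefore has law $\pi$.

Step 1 accepts a starting value with probability at least $1/2$, so its expected cost is $O(T)$. Step 2 has at most $2K$ rounds on average, each of expected cost $O(K+\ell bK^{3a+5})$. It is used with probability $\delta\le K^{-3a-7}$, so it contributes $O(T/K)$. This proves Theorem~\ref{thm:general}.

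\section{Proof of Exact Sampling from the Posterior}
\label{app:posterior}

We verify (A1)--(A3) for the choices \eqref{eq:choices}. Let $F$ denote the distribution with density \eqref{eq:post}.

\subsection{Spectral Gap}

We use a conductance argument, as do \citet{leezhang2024}. The distance between two states is measured by
\[
\Delta(z,z')=\sum_{k=1}^m\frac{\{r_k(z)-r_k(z')\}^2}{r_k(z)+r_k(z')},\qquad\text{with }0/0=0\,.
\]

\begin{lemma}
\label{lem:overlap}
The map $z\mapsto f(\cdot\mid z)$ is continuous in total variation. If $\Delta(z,z')<1$, then $\tv{f(\cdot\mid z)-f(\cdot\mid z')}<2/3$.
\end{lemma}
\begin{proof}
Write $r_k=r_k(z)$ and $r_k'=r_k(z')$. By \eqref{eq:mixture} and \eqref{eq:cond},
\[
\int\sqrt{f(\tau\mid z)f(\tau\mid z')}\,d\tau
=\prod_k\exp\bigg\{\frac{r_k+r_k'}2-\sqrt{\frac{r_k^2+r_k'^2}2}\bigg\}\ge e^{-\Delta(z,z')/4}.
\]
The inequality is $\sqrt{A^2+B^2}\le A+B^2/(2A)$ with $A=(r_k+r_k')/2$ and $B=(r_k-r_k')/2$. Hence the total variation distance is at most $(1-e^{-\Delta(z,z')/2})^{1/2}$. Both claims follow, since $\Delta(z,z')\le J(z-z')$ and $(1-e^{-1/2})^{1/2}<2/3$.
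\end{proof}

The terms of $\Delta$ grow quickly where $r_k$ is near zero. The next lemma compensates for this using the convexity that the penalty contributes at the same places.

\begin{lemma}
\label{lem:needle}
Let $z_t=z+te$ parametrize a segment, and let $g$ be a probability density for $t$ such that $-\log g(t)-J(z_t)$ is convex. Let $\Psi$ be its distribution function and $\Lambda=\int\{1+J(z_t)\}^{1/2}g(t)\,dt$. If $t_0<t_1$ and $\Delta(z_{t_0},z_{t_1})\ge1$, then
\[
\Psi(t_0)\{1-\Psi(t_1)\}\le72\Lambda\,\{\Psi(t_1)-\Psi(t_0)\}\,.
\]
\end{lemma}
\begin{proof}
Let $w=\min\{\Psi(t_0),1-\Psi(t_0)\}$. The left side is at most $w$, so we may assume $w>0$. Since $g$ is log-concave, $g\circ\Psi^{-1}$ is nonnegative and concave on $(0,1)$. This has two consequences:
\[
\sup g\le\frac{g(t_0)}w,\qquad\text{and}\qquad
\frac12\le\frac{g(t)}{g(t_0)}\le\frac32\quad\text{if }|\Psi(t)-\Psi(t_0)|\le\frac w2\,.
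\]
Put $h=w/\{3g(t_0)\}$. Then $\sup g\le1/(3h)$, and the two-sided bound holds throughout $[t_0-h,t_0+h]$. With $\eta=(t_1-t_0)/h$, it follows that
\[
\Psi(t_1)-\Psi(t_0)\ge w\min\{\eta,1\}/6\,.
\]
Since $\Lambda\ge1$, it suffices to show that $\eta\le1$ implies $\eta\ge1/(12\Lambda)$.

Write $r_k(t)=r_k(z_t)$, a nonnegative convex function, and let
\[
c_k=r_k(t_0+h)+r_k(t_0-h)-2r_k(t_0)\ge0\,.
\]
The sum of the $c_k$ is at most the corresponding second difference of $-\log g$. Hence $\sum_kc_k\le\log4<2$. Also $r_k(t_0\pm h)-r_k(t_0)\le c_k+r_k(t_0)$. Convexity and the triangle inequality now give
\[
|r_k(t_1)-r_k(t_0)|\le\eta\{c_k+r_k(t_0)\},\qquad |r_k(t_1)-r_k(t_0)|\le\eta h\,r_k(e)\,.
\]
If $c_k\ge r_k(t_0)$, the $k$th term of $\Delta$ is at most $|r_k(t_1)-r_k(t_0)|\le2\eta c_k$. Otherwise, multiplying the two bounds shows that it is at most $2\eta^2h\,r_k(e)$. Therefore
\begin{equation}
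\label{eq:eta}
1\le\Delta(z_{t_0},z_{t_1})\le4\eta+2\eta^2hJ(e)\,.
\end{equation}
Let $t$ and $t'$ be independent draws from $g$. Since $\sup g\le1/(3h)$, we have $\Pr(|t-t'|\ge h)\ge1/3$. Moreover $J(z_t)+J(z_{t'})\ge|t-t'|J(e)$. Taking square roots and expectations gives $2\Lambda\ge\{hJ(e)\}^{1/2}/3$. So \eqref{eq:eta} yields $1\le4\eta+72\eta^2\Lambda^2$, which is impossible if $\eta\Lambda<1/12$.
\end{proof}

\begin{lemma}
\label{lem:iso}
Let $S_1,S_2,S_3$ partition $(0,\infty)\times\real^p$, with $S_1$ and $S_2$ relatively closed and $\Delta\ge1$ on $S_1\times S_2$. Then $F(S_1)F(S_2)\le72\sqrt{1+d}\;F(S_3)$.
\end{lemma}
\begin{proof}
Take a segment in the half-space, and let $g$ be proportional to $f(z_t)$ times the $p$th power of a nonnegative affine function. Since $N\ge1$, Lemma~\ref{lem:needle} applies to $g$. On the segment, $S_3$ is a countable union of relatively open intervals. Any point of $S_1$ and any point of $S_2$ are separated by one of these intervals that has an endpoint in each set. Summing Lemma~\ref{lem:needle} over such intervals gives
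\[
\int_{S_1}g\int_{S_2}g\le72\int_{S_3}g\int(1+J)^{1/2}g\,.
\]
Apply Lemma~\ref{lem:kls} on convex bodies that increase to the half-space. We obtain
\[
F(S_1)F(S_2)\le72\,F(S_3)\,\E_F(1+J)^{1/2}.
\]
Finally, replacing $z$ by $\lambda z$ in the exponential in \eqref{eq:post} multiplies the integral by $\lambda^{-d}$. Differentiating at $\lambda=1$ gives
\[
\E_F\big[\|z_0y-X\theta\|^2+2\xi z_0^2+J(z)\big]=d\,.
\]
Thus $\E_FJ\le d$, and Jensen's inequality completes the proof.
\end{proof}

Let $P_z$ be the kernel of the $z$-chain of the two-block sampler. For a measurable set $A$, put
\[
S_1=\{z:P_z(z,A)\ge5/6\},\qquad S_2=\{z:P_z(z,A)\le1/6\},
\]
and let $S_3$ be the rest of the space. By Lemma~\ref{lem:overlap}, these sets satisfy the hypotheses of Lemma~\ref{lem:iso}. Let $\zeta=F(A\setminus S_1)+F(A^c\setminus S_2)$, so that $F(S_3)\le\zeta$. By reversibility,
\[
\int_AP_z(z,A^c)\,dF=\frac12\int_AP_z(z,A^c)\,dF+\frac12\int_{A^c}P_z(z,A)\,dF\ge\frac\zeta{12}\,.
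\]
On the other hand, $F(A)F(A^c)\le F(S_1)F(S_2)+\zeta\le73\sqrt{1+d}\;\zeta$.

The $z$-chain and the $\tau$-chain act on mean-zero functions as $\mathcal A^*\mathcal A$ and $\mathcal A\mathcal A^*$, where $\mathcal A$ is conditional expectation given $\tau$. They are therefore positive semidefinite and have the same norm. By Lemma~\ref{lem:cheeger} and $d\ge2$, both have spectral gap at least
\[
\frac1{8\cdot876^2\,(1+d)}\ge\frac{10^{-7}}d\,.
\]
This is (A1).

\subsection{Envelope}

The posterior density of $\tau$ is $f(\tau)=\varphi(\tau)Z(\tau)/\bar Z$, where $\bar Z=\int\varphi Z$. The density of $\mu$ is proportional to $e^{-\|\tau\|^2/6}$, so this posterior is proportional to $W\mu$.

Multiplying $H_\tau$ by $\lambda^2$ multiplies $Z(\tau)=\int z_0^{N-1}e^{-H_\tau(z)/2}dz$ by $\lambda^{-d}$. Comparing $H_\tau$ with multiples of $H_{\mathbf 1}$ therefore gives
\begin{equation}
\label{eq:sandwich}
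\min\{1,\tau_1,\dots,\tau_m\}^d\le\frac{Z(\tau)}{Z(\mathbf 1)}\le\max\{1,\tau_1,\dots,\tau_m\}^d.
\end{equation}
This comparison is the reason the data do not appear in $K$. For $d\ge2$, the $d$th moment of a standard half-normal variable is at most $d^{d/2}$. Hence $\bar Z\le2m\,d^{d/2}Z(\mathbf 1)$.

By Bayes' rule and \eqref{eq:cond},
\[
\chi(\tau)=\int f(z\mid\tau)\frac{f(\tau\mid z)}{f(\tau)}\,dz
=\frac{\bar Z}{Z(\tau)}\,\E\bigg[\exp\sum_k\Big\{r_k(z)-\frac{r_k(z)^2}{2\tau_k^2}\Big\}\,\bigg|\,\tau\bigg].
\]
Since $r\le3r^2/(4t^2)+t^2/3$, the exponent is at most $H_\tau(z)/4+\|\tau\|^2/3$. By the same scaling, $\E[e^{H_\tau(z)/4}\mid\tau]=2^{d/2}$. Thus
\[
\chi(\tau)\le\frac{2m\,(2d)^{d/2}Z(\mathbf 1)\,e^{\|\tau\|^2/3}}{Z(\tau)}=\frac1{W(\tau)}\,.
\]
This is (A3) with $a=1$. Since $\chi\ge1$, it also shows that $W\le1$.

Under $\mu$, Markov's inequality gives $\Pr(\|\tau\|^2>12m)\le1/4$. Each coordinate has density less than $1/2$, so $\Pr\{\min_k\tau_k<1/(2m)\}\le1/4$. Outside these two events, \eqref{eq:sandwich} gives $W\ge1/K$. This is (A2). Finally, $K\ge16$ and $\log K=O(m+d\log(dm))$, so Theorem~\ref{thm:posterior} follows from Theorem~\ref{thm:general}.

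\section{Proof of Exact Sampling from the Prior}
\label{app:prior}

Write $\varrho(\tau,\tau')=\max_k|\log(\tau_k/\tau_k')|$. If $\varrho(\tau,\tau')\le\epsilon$, then the matrices $B_{-k}$ at the two points agree within a factor $e^{2\epsilon}$ in the positive semidefinite order. So, whenever $v_k$ is finite,
\begin{equation}
\label{eq:v}
|\log v_k(\tau)-\log v_k(\tau')|\le\varrho(\tau,\tau')\,.
\end{equation}
When $v_k=\infty$, the update of $\tau_k$ does not depend on the current state.

\subsection{Contraction}

\begin{lemma}
\label{lem:contract}
For all $v>0$ and $U\in(0,1)$, we have $0\le\partial\log\psi(v,U)/\partial\log v\le1/2$. Consequently, a sweep with common uniforms multiplies $\varrho$ by at most $1/2$.
\end{lemma}
\begin{proof}
Let $w=\bar\Phi^{-1}(U\bar\Phi(v))>v$, and let $\mathcal M(x)=\int_0^\infty e^{-xt-t^2/2}dt$ be the normal Mills ratio. Differentiating $\log\bar\Phi(w)=\log U+\log\bar\Phi(v)$ in $v$ gives $w'=\mathcal M(w)/\mathcal M(v)$. The function $\mathcal M$ is decreasing, while $x\mathcal M(x)=\int_0^\infty e^{-t-t^2/(2x^2)}dt$ is increasing. Hence $v/w\le w'\le1$, and
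\[
\frac{\partial\log\psi}{\partial\log v}=\frac{v(ww'-v)}{w^2-v^2}\in\Big[0,\frac v{w+v}\Big]\subset\Big[0,\frac12\Big].
\]
Now suppose that $\varrho\le\epsilon$ at the start of a sweep. By \eqref{eq:v} and induction on $k$, this remains true during the sweep, and each updated coordinate differs by at most $\epsilon/2$ on the logarithmic scale.
\end{proof}

As $v\to\infty$, $q_v$ converges to the density $te^{-t^2/2}$, so $\psi(v,U)\to\psi(\infty,U)$. Since $\psi$ is nondecreasing in $v$,
\[
1-U\le\bar\Phi^{-1}(U/2)=\psi(0,U)\le\psi(v,U)\le(-2\log U)^{1/2}.
\]
On $E_1$, the first sweep therefore takes every input into $[1/(8m),(2\log8m)^{1/2}]^m$. This box has $\varrho$-diameter at most $2\log8m\le5m$. Applying Lemma~\ref{lem:contract} to the next $j-1$ sweeps, we find that on $E_1$, for every input,
\begin{equation}
\label{eq:close}
\varrho(\tau^*,\tau^\circ)\le5m\,2^{-(j-1)}\le\frac1{4m}\,.
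\end{equation}

\subsection{Minorization}

From \eqref{eq:site},
\[
\frac{\partial\log q_v(t)}{\partial\log v}=-\frac{v^2}{t^2+v^2}+\int\frac{v^2}{x^2+v^2}\,q_v(x)\,dx\in[-1,1]\,.
\]
The $k$th factor of $\kappa(\tau,\tau')$ is $q_{v_k}(\tau_k')$, with $v_k$ computed from $\tau_1',\dots,\tau_{k-1}',\tau_{k+1},\dots,\tau_m$. So \eqref{eq:v} and \eqref{eq:close} imply that, on $E_1$,
\[
\kappa(\tau^*,\cdot)\ge e^{-1/4}\kappa(\tau^\circ,\cdot)\ge\tfrac34\,\kappa(\tau^\circ,\cdot)\,.
\]
The function in step 4 of a block is thus a density. To sample it, accept a proposal $\tau'\sim\kappa(\tau^*,\cdot)$ with probability $1-3\kappa(\tau^\circ,\tau')/\{4\kappa(\tau^*,\tau')\}$. The overall acceptance probability is exactly $1/4$.

\subsection{Correctness and Cost}

Averaging over $E_2$, the last draw of a block has density $\kappa(\tau^*,\cdot)$ whether or not $E_1$ occurs. A block therefore has the same kernel as $j+1$ sweeps, and it leaves $q$ invariant. The event $E$ does not depend on the input, and on $E$ neither does the output. Let $\nu$ be the law of the output given $E$, and let $\mathcal R$ be the kernel of a block given $E^c$. Invariance reads $q=c\nu+(1-c)q\mathcal R$. Iterating,
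\[
q=\sum_{i\ge0}c(1-c)^i\,\nu\mathcal R^i,
\]
which is the law of the scales produced by the algorithm. The final normal draw then has density \eqref{eq:prior}.

We have $9/16\le c\le3/4$. So the number of blocks is geometric with mean less than two. Conditioning on $E$ or $E^c$ takes a geometric number of draws of the variables that define $E$, with mean at most four. A block uses $2j$ sweeps and at most a geometric number, with mean four, of further sweeps and evaluations of $\kappa$. This gives the exponential tail.

Finally, $v_k^{-2}=(D_kB_\tau^{-1}D_k^T)^{-1}-\tau_k^{-2}$, and the Sherman--Morrison formula updates $B_\tau^{-1}$ in $O(p^2)$ operations. After an initial inversion costing $O(mp^2+p^3)$, a sweep or an evaluation of $\kappa$ costs $O(mp^2)$. This proves Theorem~\ref{thm:prior}.

\end{document}
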